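# A Square-Root Law for Accelerated p-Cyclic Iterations on Two-Dimensional Queueing Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal $p$-cyclic SOR can reduce the number of Gauss–Seidel sweeps to about its square root, but only under hypotheses on the Jacobi spectrum which are hard to verify for a queueing network. We prove a square-root law for Krylov acceleration which assumes neither a spectral condition, nor reversibility, nor product form. The Markov chain lives on the lattice points of a convex polygon of size $N$ and is a homogeneous random walk away from the boundary.

Suppose that the walk is nondegenerate with drift $O(1/N)$, and that every boundary state reaches the nearby interior in a bounded number of steps with probability bounded below. The boundary rules are otherwise arbitrary. Then full GMRES, in exact arithmetic, attains residual $\delta$ in $O(N\log^2N\,(\log^4N+\log(1/\delta)))$ steps. For periodic chains the same holds for GMRES-accelerated $p$-cyclic Gauss–Seidel. For fixed nonzero drift and bounded jumps the count is $O(N\log(1/\delta))$.

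At zero drift and $\delta=N^{-3}$, every polynomial method needs order $N$ steps from the worst start, and Gauss–Seidel needs order $N^2$. The class also contains chains on which no real relaxation factor improves the order of SOR. The results apply to two multiserver stations in tandem with blocking, at all fixed rates.

## 1 Introduction

Queueing models give rise to large sparse singular systems, which are usually solved by iteration. Given an irreducible stochastic matrix $P$, one seeks the row vector $\pi$ with

$$\pi A=0,\qquad A=I-P,\qquad \textstyle\sum_x\pi(x)=1. \tag{1.1}$$

For a model in continuous time we take $P$ to be its jump chain, so that $P^T$ is, up to a diagonal scaling, the Jacobi matrix. Jump chains of queueing networks often have a period $p\ge2$ (see Bonhoure, Dallery and Stewart [2]). When the states are grouped into cyclic classes, $A^T$ is then $p$-cyclic and consistently ordered. The eigenvalues $\mu$ of $P$ and $\lambda$ of the SOR matrix $\mathcal L_\omega$ satisfy

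$$(\lambda+\omega-1)^p=\lambda^{p-1}\omega^p\mu^p, \tag{1.2}$$

a relation due to Young [18] for $p=2$ and to Varga [17] in general.

Hadjidimos and Plemmons [9] determined the optimal $\omega$ and the best cyclic repartitioning for singular systems when $\sigma(P^p)$ is real. They also analyzed, for $p=2$, the extended SOR method of Kontovasilis, Plemmons and Stewart [11]. If $\sigma(P^p)$ is nonnegative and Gauss–Seidel has convergence factor $1-\Theta(N^{-2})$, their formulas give the factor $1-\Theta(N^{-1})$. We call a gain of this order a *square-root law*.

Complex spectra were treated by Eiermann, Niethammer and Ruttan [7] and by Galanis, Hadjidimos and Noutsos [8]. Recently Cowal, Marshall and Pollock [5] obtained such a gain for momentum methods when the spectrum lies in a hypocycloid or a similar cusped region.

All of these results assume that the spectrum has been located. In a network with blocking or overflow it generally has not been, and the boundary rules can produce eigenvalues outside the required region. The last section of [9] proposes using $p$-cyclic iterations as preconditioners for methods of conjugate gradient type. Krylov methods for Markov chains were tested by Philippe, Saad and Stewart [15], and Chan [3] studied separable preconditioners for overflow models. We know of no proof of a square-root law for a general class of nonreversible queueing networks.

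The difficulty is easy to see. A model with two buffers of size $N$ differs from a homogeneous one in about $N$ columns. If each of them costs a Chebyshev cycle of length $N$, the resulting bound is $N^2$, which is the order of the matrix.

In this paper we show that in two dimensions the whole boundary costs only a power of $\log N$. The reason is positivity. A nonnegative solution of the interior balance equations cannot concentrate much near a side of the state space, whatever the boundary rule may be. This bounds a perturbation determinant at every scale, and the determinant cancels all the unknown eigenvalues.

The balanced case, with drift $O(1/N)$, is treated in §2, and the unbalanced case in §3. In §4 we show that at zero drift the bound is optimal up to logarithms, and that SOR alone does not attain it. Applications are given in §5.

Some of the tools are familiar. Expanding a resolvent in a conformal parameter is the device of Niethammer and Varga [14]. Cancelling its poles by a scalar analytic function underlies the Krylov bounds of Nevanlinna [13] and of Hyvönen and Nevanlinna [10]. Perturbation determinants are used to control nonreal eigenvalues in [6], and the effect of sparse outliers on conjugate gradients is studied in [1].

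Our bounds count matrix–vector products, or sweeps. Solvers of a different kind, based on sparsification and elimination, need less total work [4, 12].

## 2 The Balanced Case

Fix a closed convex polygon $\mathcal D\subset[0,1]^2$ with nonempty interior, and constants $w,W\ge1$. For an integer $N\ge2$, let $P$ be a stochastic matrix on $S=N\mathcal D\cap\mathbb Z^2$. A state is *regular* if its distance from the boundary of $N\mathcal D$ exceeds $w$. We consider the following assumptions.

- **(H1)** There is a probability distribution $t$ on $\{a\in\mathbb Z^2:|a|\le w\}$ such that $P(x,y)=t(y-x)$ for all $x\in S$ and all regular $y$. Its drift is $v=\sum_a a\,t(a)$.
- **(H2)** The support of $t$ generates the group $\mathbb Z^2$, the nonzero values of $t$ are at least $1/W$, and $|v|\le W/N$.
- **(H3)** For every nonregular $y$ there are a regular $y'$ with $|y-y'|\le W$ and an integer $j\le W$ such that $P^j(y,y')\ge1/W$.

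Apart from (H3), transitions among nonregular states are unrestricted. They may vary from state to state and may have any length.

Throughout, $c$ and $C$ denote positive constants depending only on $\mathcal D,w,W$. The norm $\|\cdot\|$ of a matrix is its maximum absolute row sum. We also put

$$\nu(K)=\sum_y\max_x|K(x,y)|.$$

This is a norm, and it is immediate that

$$|\operatorname{tr}K|\le\nu(K),\qquad \nu(UKV)\le\|U\|\,\nu(K)\,\|V\|. \tag{2.1}$$

We begin with two elementary lemmas. The first is a weighted form of Carleman's determinant inequality, and the second follows the ideas of [13, 14].

**Lemma 2.1:** *Every entry of $\operatorname{adj}(I+K)$ has modulus at most $2\exp\big((1+\nu(K))(2+\|K\|)\big)$.*

**Proof:** Choose $m(y)>\max_x|K(x,y)|$. The similar matrix $\hat K(x,y)=(m(x)/m(y))^{1/2}K(x,y)$ has squared Frobenius norm at most $\|K\|\sum_x m(x)$. Apply $\det B\le\exp\operatorname{tr}(B-I)$ to the positive semidefinite matrix $B=(I+\hat K)^*(I+\hat K)$, and let $\sum m$ decrease to $\nu(K)$. This gives

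$$|\det(I+K)|\le\exp\big(\nu(K)(1+\|K\|)\big).$$

A cofactor is the change in the determinant when one entry is increased by 1. Such an increase raises each of $\nu(K)$ and $\|K\|$ by at most 1. □

**Lemma 2.2:** *Let $A$ be a real square matrix. Let $h(\tau)$ be analytic in $|\tau|<1$, and let $\lambda(\tau)$ be analytic there except for a simple pole at $0$, both being real for real $\tau$. Suppose that $\|h(\tau)(\lambda(\tau)+A)^{-1}\|\le\Gamma$ wherever the inverse exists. Let $0<\tau_*<1$ and $\varepsilon=\lambda(\tau_*)$, with $h(\tau_*)\neq0$ and $\varepsilon+A$ nonsingular. Then for each $n\ge1$ there is a real polynomial $q_0$ of degree less than $n$ such that*

$$\|(\varepsilon+A)^{-1}-q_0(A)\|\le\frac{\Gamma\,\tau_*^{\,n}}{(1-\tau_*)\,|h(\tau_*)|}. \tag{2.2}$$

**Proof:** The function $F=h\,(\lambda+A)^{-1}$ is meromorphic and bounded, hence analytic, and its Taylor coefficients satisfy $\|F_j\|\le\Gamma$. Near $0$ we have $F=h\sum_i(-A)^i\lambda^{-i-1}$ with $\lambda^{-1}=O(\tau)$. Thus $F_j$ is a real polynomial in $A$ of degree less than $j$. Take $q_0(A)=h(\tau_*)^{-1}\sum_{j\le n}F_j\tau_*^j$. □

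**Note:** Let $A=I-P$ and $0<\varepsilon\le1/2$, and suppose that

$$\|(\varepsilon+A)^{-1}-q_0(A)\|\le1. \tag{2.3}$$

Applying this to a constant vector gives $q_0(0)\ge1/(2\varepsilon)$. Also $\|Aq_0(A)\|\le2+\|A(\varepsilon+A)^{-1}\|\le4$. Hence $q(z)=q_0(1-z)/q_0(0)$ satisfies $q(1)=1$ and $\|Aq(P)\|\le8\varepsilon$.

We can now state the main result. Its proof is given in the Appendix.

**Theorem 2.1:** *Let $P$ satisfy (H1)–(H3), and let $0<\delta\le1/2$. Then there is a real polynomial $q$ with*

$$q(1)=1,\qquad \|(I-P)\,q(P)\|\le\delta, \tag{2.4}$$

*whose degree is at most*

$$n(\delta)=C\,N\log^2N\,\big(\log^4N+\log(1/\delta)\big). \tag{2.5}$$

**Note:** The polynomial depends on the boundary rule, but the constant does not. GMRES does not need to know $q$ (see §5).

## 3 The Unbalanced Case

When the drift is bounded away from zero, an exponential scaling makes the interior part of $P$ a strict contraction. A count of the boundary columns is then enough, and neither (H2) nor (H3) is required. The scaling does require that all jumps be short.

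**Theorem 3.1:** *Let $P$ satisfy (H1) with $|v|\ge1/W$, and let $P(x,y)=0$ whenever $|x-y|>W$. For $0<\delta\le1/2$ there is a real polynomial satisfying (2.4) whose degree is at most*

$$n(\delta)=C\,N\log(1/\delta). \tag{3.1}$$

The proof is again in the Appendix.

## 4 Optimality

### 4.1 Polynomial Methods

The iterates of the power method, of $p$-cyclic Gauss–Seidel, and of their averages are given by polynomials in $P$ with nonnegative coefficients. We compare these with general polynomials.

**Theorem 4.1:** *Assume (H1) and (H2) with $v=0$. There is $c>0$ such that, for large $N$, a polynomial with $q(1)=1$ satisfies $\|(I-P)q(P)\|\ge cN^{-2}$ in each of the following cases:*

1. $\deg q\le cN$;
2. $\deg q\le cN^2$ *and the coefficients of $q$ are nonnegative.*

**Proof:** Choose a state $o$ at distance at least $3r$ from the boundary, with $r$ of order $N$. Let $f$ be a smooth function supported in $|x-o|\le2r$, equal to $|x-o|^2$ for $|x-o|\le r$, with $|f|\le Cr^2$ and bounded second derivatives. By (H1), $(P-I)f\ge-C$ everywhere, and

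$$(P-I)f(x)=\textstyle\sum_a|a|^2t(a)\ge c\qquad\text{for }|x-o|\le r/2.$$

Let $\phi$ be row $o$ of $q(P)$, so that $\sum\phi=1$. Near $o$ the chain is a random walk with step law $t$. In case 1, $\phi$ is supported in $|x-o|\le r/2$. In case 2, it is a probability vector whose mass outside that disc is at most $Cr^{-2}\deg q$, by Kolmogorov's inequality. If the constant in the degree bound is small, both cases give

$$c\le|\phi(P-I)f|\le Cr^2\|\phi(I-P)\|_1.\qquad□$$

For $\delta=N^{-3}$ the least possible degree therefore lies between $cN$ and $CN\log^6N$, while the unaccelerated iterations need at least $cN^2$ steps from the worst start.

### 4.2 Optimal and Extended SOR

Let $4$ divide $N+1$, let $S=\{0,\dots,N\}^2$, and read the first coordinate modulo $N+1$. If $0<x_2<N$, the chain moves to each of the four neighbors with probability $1/4$. If $x_2\in\{0,N\}$, it moves one step to the right with probability $4/5$ and one step inward with probability $1/5$. This chain has period 2 and satisfies (H1)–(H3) with $v=0$.

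**Theorem 4.2:** *For this chain and large $N$, 2-cyclic SOR with any $0<\omega<2$ either diverges or has convergence factor at least $1-CN^{-2}$. The same holds for extended SOR with any real $\omega\notin[0,2]$.*

**Proof:** On functions $i^{x_1}f(x_2)$, the matrix $P$ acts as a tridiagonal matrix with Gershgorin discs $|z|\le1/2$ and $|z-4i/5|\le1/5$. These are disjoint, so $P$ has an eigenvalue $\mu_1$ with $\operatorname{Im}\mu_1\ge3/5$.

On functions of $x_2$ alone, $P$ acts as a birth–death chain. The Rayleigh quotient of $x_2-N/2$ gives an eigenvalue $\mu_2=1-s$ with $0<s\le CN^{-2}$.

By (1.2), the corresponding SOR eigenvalues are $\zeta^2$, where

$$\zeta^2-\omega\mu\zeta+\omega-1=0. \tag{4.1}$$

Let $\omega\ge1$, and suppose that the larger root has modulus $r\le1$. Since $r^2\ge\omega-1$,

$$\omega|\operatorname{Im}\mu|\le r-(\omega-1)/r\le2-\omega.$$

Taking $\mu=\mu_1$ shows that SOR diverges for $\omega>5/4$.

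For $\omega\le5/4$ and $\mu=\mu_2$, the left side of (4.1) is positive at $\zeta=1$. At $\zeta=1-2s$ it is at most $-s/4+4s^2<0$. Hence $\mathcal L_\omega$ has an eigenvalue in $(1-4s,1)$.

In extended SOR the roots are divided by $\omega-1$ (see [9, §4]). This substitution turns (4.1) into the same equation with $\omega/(\omega-1)\in(0,2)$ in place of $\omega$. □

Thus a boundary rule can destroy the square-root law for SOR even when the interior equations are those of the five-point Laplacian.

## 5 Applications to Markov Chains

Starting from a probability vector $\phi_0$, step $n$ of full GMRES [16] minimizes $\|\phi A\|_2$ over all $\phi=\phi_0q(P)$ with $\deg q\le n$ and $q(1)=1$.

If $P$ has period $p$, one $p$-cyclic Gauss–Seidel sweep multiplies the last block $\psi$ of the iterate by $P^p$. By *accelerated Gauss–Seidel* we mean GMRES applied to $\psi(I-P^p)=0$ on the last class, at one sweep per step. The approximation to $\pi$ is then $\phi=p^{-1}\psi(P+\dots+P^p)$.

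**Theorem 5.1:** *Let $P$ be irreducible and satisfy the assumptions of Theorem 2.1 or of Theorem 3.1, with the corresponding $n(\delta)$. In exact arithmetic, from any initial probability vector, the following hold.*

1. *GMRES has Euclidean residual at most $\delta$ after $n(\delta)$ steps.*
2. *If $P$ has period $p$, accelerated Gauss–Seidel has $\|\psi(I-P^p)\|_2\le\delta$ after $1+n(\delta/p^2)/p$ steps.*
3. *Assume (H1)–(H3) and that all nonzero entries of $P$ are at least $1/W$. Then, with a larger constant in (2.5), these numbers of steps give $\|\phi-\pi\|_1\le\delta$.*

The proof is given in the Appendix.

As an example, consider two stations in tandem, each of capacity $N$. Station $i$ has $c_i$ exponential servers of rate $\beta_i$. Customers arrive in a Poisson stream of rate $\alpha$ and are lost when station 1 is full. Station 1 halts when station 2 is full.

The jumps are $(1,0)$, $(-1,1)$ and $(0,-1)$, so the period is 3, and (H1) holds with $w=\max(c_1,c_2)+2$. To check (H3), observe that each coordinate can be moved away from either of its bounds without changing the other:

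- An arrival raises $x_1$, and a departure lowers $x_2$.
- An arrival and a transfer, in a suitable order, raise $x_2$.
- A transfer and a departure, in a suitable order, lower $x_1$.

If $\alpha$, $c_1\beta_1$ and $c_2\beta_2$ agree to within $O(1/N)$, Theorem 2.1 and all parts of Theorem 5.1 apply. For any other fixed positive rates, Theorem 3.1 applies. Hence, for all fixed rates and any fixed $K$, accelerated 3-cyclic Gauss–Seidel attains residual $N^{-K}$ in $O(N\log^6N)$ sweeps. No information about the eigenvalues or about $\pi$ is needed.

Several questions remain. The exponent 6 is surely not the best. The bounds are not uniform over intermediate drifts $1/N\ll|v|\ll1$, and they say nothing about restarted GMRES. In three dimensions the boundary has order $N^2$ states, and a further idea is needed.

## 6 Appendix

### Proof of Theorem 2.1

Put $\varepsilon=\min(\delta/8,N^{-2})$. It suffices to establish (2.3) with the degree (2.5). We may assume that $N$ is large, since for bounded $N$ the resolvent is itself a polynomial of bounded degree.

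We first remove the drift. The function $\theta\mapsto\sum_at(a)e^{\theta\cdot a}$ is uniformly convex near $0$, where its gradient is $v$. It therefore has a minimizer $\theta_0$ with $|\theta_0|\le C/N$, and its minimum $\kappa$ satisfies $1-CN^{-2}\le\kappa\le1$. Write

$$t(a)e^{\theta_0\cdot a}=\kappa\,t_0(a),\qquad \tilde P(x,y)=P(x,y)e^{\theta_0\cdot(y-x)}.$$

Then $t_0$ is a probability distribution with mean zero. The matrix $\tilde P$ is similar to $P$ through a positive diagonal matrix of bounded condition number.

Next we embed $S$ in the torus $\mathbb T=(\mathbb Z/5N\mathbb Z)^2$, represented by $Q=[-2N,3N)^2$. A point of $\mathbb T$ is called regular if its distance on the torus from the boundary of $N\mathcal D$ exceeds $w$. Define three nonnegative matrices on $\mathbb T$:

- $T(x,y)=\kappa\,t_0(y-x)$.
- $P_0$ has the regular columns of $T$, and its other columns are zero.
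- $P_1$ is the direct sum of $\tilde P$ and the restriction of $P_0$ to $\mathbb T\setminus S$.

By (H1), these matrices have the same regular columns. Moreover $P_0\le T$, $P_0\le P_1$, and $\|P_1^j\|\le C$ for all $j$.

Let $E$ be the averaging projection on $\mathbb T$, and put

$$A_1=I-P_1,\qquad A_2=I-T+N^{-2}E,\qquad R_i(\lambda)=(\lambda+A_i)^{-1}.$$

For $y\in Q$, let $d_1(y)\le d_2(y)$ be the two smallest distances from $y$ to the lines containing the sides of $N\mathcal D$. The other periodic copies of $N\mathcal D$ are at distance at least $2N$ from $Q$. Hence a point within distance $N$ of $Q$ is regular if it is farther than $w$ from all these lines.

We write $B(y,r)$ for a disc. We also fix a smooth function $0\le\chi\le1$ which equals 1 on $B(0,1/2)$ and vanishes outside $B(0,1)$. Three lemmas are needed.

**Lemma 6.1:** *Let $1/N\le k\le1$. Let $g\ge0$ be a row vector on $\mathbb T$ with $\sum g\le1$ and $(gT)(y)=(1+k^2)g(y)$ at every regular $y$. If $d_1(y)>w$, then*

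$$g(y)\le m(y):=\frac{C}{d_1(y)}\left(\frac1{d_2(y)}+\min\Big(k,\frac1{d_1(y)}\Big)\right). \tag{6.1}$$

*The sum of $m$ over these points is at most $C\Psi(k)$, where $\Psi(k)=Nk\log N+\log^2N$.*

**Proof:** Put $\Delta f(x)=\sum_at_0(a)f(x+a)-f(x)$, and write $g(U)$ for the mass of a set $U$. If $f$ is supported on regular points, then

$$\sum g\,\Delta f=k_1^2\sum gf,\qquad k^2\le k_1^2:=\frac{1+k^2}{\kappa}-1\le Ck^2. \tag{6.2}$$

We use (6.2) with three test functions.

*(a) A mean value inequality.* We claim that if $1\le r\le1/k$ and all lattice points of $B(y,r)$ are regular, then

$$g(y)\le Cr^{-2}g(B(y,2r)). \tag{6.3}$$

This is trivial for bounded $r$, so let $r$ be large. Take linear coordinates in which $t_0$ has identity covariance, and let $|\cdot|_*$ be the Euclidean norm in these coordinates. Put

$$V=b_0+|x-y|_*^2,\qquad F=\log V+V^{-1/4},\qquad b_0\ge1.$$

The continuous Laplacian of $F$ in these coordinates is

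$$4b_0V^{-2}+\tfrac14V^{-5/4}-\tfrac54b_0V^{-9/4}\ \ge\ \tfrac14V^{-5/4},$$

and the third derivatives of $F$ are $O(V^{-3/2})$. By Taylor's formula, $\Delta F\ge\frac18V^{-5/4}-CV^{-3/2}$, with $C$ independent of $b_0$. For a large constant $b_0$ we thus have $\Delta F\ge0$ everywhere and $\Delta F(y)\ge c$.

Now take $f=\chi((x-y)/r)(F-\log r^2)$. Then $f\le C$, and $\Delta f=\Delta F$ on $B(y,r/3)$. Outside that disc $|\Delta f|\le Cr^{-2}$, and $\Delta f$ vanishes outside $B(y,2r)$. Hence (6.2) gives

$$c\,g(y)\le C(r^{-2}+k^2)\,g(B(y,2r)),$$

which is (6.3).

*(b) Points near a side.* Put $r_i=\min(d_i(y),1/k)$. We claim that

$$g(y)\le C/(r_1r_2). \tag{6.4}$$

Suppose first that $r_2\le100r_1$. If $r_1>2w$, use (6.3) with $r=r_1/2$. Otherwise use $g\le1$.

Suppose now that $r_2>100r_1$, so that $r_1=d_1(y)>w$. Let $\ell$ be the signed distance to the nearest line, positive at $y$. Let $\varphi$ be the $C^1$ function which vanishes on $(-\infty,0]$, has $\varphi''=1/r_1$ on $(0,4r_1)$, and is affine afterwards. Take

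$$f(x)=\chi\big(2(x-y)/r_2\big)\,\varphi(\ell(x)-w).$$

Where $f\ne0$, we have $\ell>w$ and the other lines are at distance at least $r_2/2>w$. So $f$ is supported on regular points, and $0\le f\le Cr_2$.

Since $\varphi$ is convex and $|\varphi'|\le4$, the Hessian of $f$ is at least $-(C/r_2)I$. As $t_0$ has mean zero, $\Delta f\ge-C/r_2$ everywhere.

On $U=B(y,r_1)\cap\{\ell>w\}$ the cutoff plays no part, and

$$\Delta f\ge\frac1{2r_1}\sum_at_0(a)\,(a\cdot\nabla\ell)_+^2\ge\frac c{r_1}.$$

The last inequality holds because $t_0$ has bounded support, mean zero and uniformly nondegenerate covariance. By (6.2),

$$\frac c{r_1}\,g(U)\le\frac C{r_2}+Ck^2r_2\le\frac C{r_2}.$$

If $r_1\le4w$, (6.4) follows because $y\in U$. Otherwise $B(y,r_1/2)\subset U$, and (6.4) follows from (6.3) with $r=r_1/4$.

*(c) Points far from the sides.* Let $e(x)$ be the distance on the torus from $x$ to the nonregular points, and take $f=e^2$. Lifted to the plane, $f$ is a minimum of functions $|x-z|^2$, so $\Delta f\le w^2$. Thus (6.2) gives $\sum g\,e^2\le w^2/k^2$.

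Since $d_1(y)\le5N$, we have

$$e(y)\ge\min(d_1(y),2N)-w\ge\tfrac25d_1(y)-w.$$

If $d_1(y)\ge5(w+2)/k$, it follows that $e\ge d_1(y)/5$ on $B(y,2/k)$. Then (6.3) with $r=1/k$ gives $g(y)\le C/d_1(y)^2$. Together with (6.4), this proves (6.1).

It remains to sum $m$. At most $CN$ lattice points of $Q$ have their distance from a given line in a given unit interval. Hence $\sum\min(k/d_1,1/d_1^2)\le CNk\log N$.

For two nonparallel lines, only $O(1)$ lattice points have both distances in given unit intervals. For two parallel sides, the larger distance is at least $cN$. Hence $\sum1/(d_1d_2)\le C\log^2N$. □

**Lemma 6.2:** *For $1/N\le k\le1$, the matrix $X_k=k^2\big(R_1(k^2)-R_2(k^2)\big)$ satisfies*

$$\|X_k\|\le C,\qquad \nu(X_k)\le C\Psi(k). \tag{6.5}$$

**Proof:** Let $z=1+k^2$. For $M=P_1$ and $M=T$, put

$$Z_M=k^2\big((z-M)^{-1}-(z-P_0)^{-1}\big).$$

Then $X_k=Z_{P_1}-Z_T+\vartheta E$ with $0\le\vartheta\le1$, and $\nu(E)=\|E\|=1$. It suffices to estimate $Z_M$.

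By the Neumann series, $Z_M\ge0$ and $\|Z_M\|\le C$. Since the regular columns of $M$, $P_0$ and $T$ agree, the regular columns of $Z_M(z-T)$ vanish. So Lemma 6.1 applies, up to a constant factor, to every row $g$ of $Z_M$. The columns with $d_1(y)>w$ therefore contribute at most $C\Psi(k)$ to $\nu(Z_M)$.

There remain $O(N)$ columns. By (H2),

$$\textstyle\sum_at_0(a)(1-\cos\theta\cdot a)\ge c|\theta|^2\qquad(\theta\in[-\pi,\pi]^2). \tag{6.6}$$

Summing over the frequencies of $\mathbb T$, we find that every entry of $k^2(z-T)^{-1}$ is at most

$$\frac C{N^2}\sum_\theta\frac{k^2}{k^2+|\theta|^2}\le\frac C{N^2}\Big(1+\sum_{\theta\ne0}\frac k{|\theta|}\Big)\le Ck.$$

This deals with the remaining columns of $Z_T$. It also deals with those of $Z_{P_1}$ outside $S$, because the exterior block of $P_1$ is dominated by $T$.

Finally let $M=P_1$, and let $y\in S$ be nonregular. We have

$$Z_{P_1}(z-P_1)=k^2(z-P_0)^{-1}(P_1-P_0)\ge0,$$

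so every row satisfies $gP_1\le zg$. With $y'$ and $j$ as in (H3),

$$g(y)\,\tilde P^j(y,y')\le z^jg(y').$$

By convexity $d_1(y')>w$, and hence $g(y)\le Cm(y')$. Each $y'$ is used by a bounded number of states $y$, so these columns also contribute at most $C\Psi(k)$. □

We now describe a region in which $R_2$ is well behaved. On $[-\pi,\pi]^2$ put

$$s(\theta)=1-\kappa\sum_at_0(a)e^{i\theta\cdot a}+N^{-2}\chi(N\theta).$$

The last term vanishes at every nonzero frequency of $\mathbb T$, so $A_2$ is the circulant with symbol $s$. By (6.6), $\operatorname{Re}s\ge c(|\theta|^2+N^{-2})$. Let $\varepsilon_0$ be a sufficiently small constant multiple of $N^{-2}$, and put $\sigma=s-\varepsilon_0$. Since $t_0$ has mean zero,

$$c(|\theta|^2+N^{-2})\le\operatorname{Re}\sigma\le|\sigma|\le C(|\theta|^2+N^{-2}),\qquad|\operatorname{Im}\sigma|\le C|\theta|^3. \tag{6.7}$$

Also $|\nabla\sigma|\le C(|\theta|+N^{-1})$, and the second derivatives of $\sigma$ are bounded.

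**Lemma 6.3:** *Let $\eta=1/\log N$, and for a sufficiently large constant $b$ put*

$$\Phi(u)=\frac{b^{3/2}u^2}{(1-u)(1+bu)}.$$

*Let $u\neq0,1$ satisfy $|\arg u|\le(1-\eta)\pi/2$. Put $\lambda=\Phi(u)-\varepsilon_0$ and $\rho^2=|\Phi(u)|+N^{-2}$. Then $\lambda+A_2$ is nonsingular and*

$$\|R_2(\lambda)\|\le C\eta^{-2}\rho^{-2}. \tag{6.8}$$

**Proof:** With $z=1/u$ and $\xi=b^{3/2}/\sigma-b$, we have

$$b^{3/2}\Big(\frac1\Phi+\frac1\sigma\Big)=z^2+(b-1)z+\xi=(z-z_1)(z-z_2).$$

By (6.7),

$$\operatorname{Re}\sigma^{-1}\ge c|\sigma|^{-1}\ge c,\qquad(\operatorname{Im}\sigma^{-1})^2\le C\operatorname{Re}\sigma^{-1}.$$

For large $b$ this gives $\operatorname{Re}\xi\ge\frac12b^{3/2}\operatorname{Re}\sigma^{-1}$ and $(\operatorname{Im}\xi)^2\le(b-1)^2\operatorname{Re}\xi$. By the quadratic formula, the last inequality says that $z_1$ and $z_2$ lie in the closed left half-plane.

Each root thus makes an angle of at least $\eta\pi/2$ with $z$. Their imaginary parts are opposite, so one of these angles is at least $\pi/2$. Therefore

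$$|z-z_1||z-z_2|\ge c\eta(|z|+|z_1|)(|z|+|z_2|)\ge c\eta(|z|^2+|z|+|\xi|)\ge c\eta\big(|\Phi|^{-1}+|\sigma|^{-1}\big).$$

Multiplying by $|\Phi\sigma|$, we obtain

$$|\Phi+\sigma(\theta)|\ge c\eta(\rho^2+|\theta|^2).$$

Let $f$ be the kernel on $\mathbb Z^2$ with Fourier transform $\hat f=1/(\Phi+\sigma)$. The kernel of $R_2(\lambda)$ is its periodization, so $\|R_2(\lambda)\|\le\|f\|_1$. Writing $\hat f''$ for the Hessian, we have

$$|\hat f|\le C\eta^{-1}(\rho^2+|\theta|^2)^{-1},\qquad|\hat f''|\le C\eta^{-3}(\rho^2+|\theta|^2)^{-2}.$$

Split $\|f\|_1$ at a radius $L\ge1$. The Cauchy–Schwarz inequality and Parseval's identity give

$$\|f\|_1\le CL\|\hat f\|_2+CL^{-1}\|\hat f''\|_2.$$

If $\rho\le1$, the two norms are at most $C(\eta\rho)^{-1}$ and $C(\eta\rho)^{-3}$, and we take $L=(\eta\rho)^{-1}$. If $\rho>1$, they are at most $C\eta^{-1}\rho^{-2}$ and $C\eta^{-3}\rho^{-4}$, and we take $L=\eta^{-1}$. In both cases (6.8) follows. □

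We now prove the theorem. Put

$$D(\lambda)=\frac{\det(\lambda+A_1)}{\det(\lambda+A_2)}.$$

*The determinant on the positive axis.* For $\lambda>0$ we have $D(\lambda)>0$ and $(\log D)'=\operatorname{tr}(R_1-R_2)$. On $[N^{-2},1]$ this derivative is at most $C\Psi(\sqrt\lambda)/\lambda$, by (2.1) and (6.5).

Let $\lambda_1=N^{-2}$. Summing over frequencies shows that the entries of $R_2(\lambda_1)$ are $O(\log N)$. With (6.5), this gives $\nu(\lambda_1R_1(\lambda_1))\le C\log^2N$. For $0<\lambda<\lambda_1$ we have $\|R_1(\lambda)\|\le C/\lambda$ and

$$R_1(\lambda)=\big(I+(\lambda_1-\lambda)R_1(\lambda)\big)R_1(\lambda_1).$$

Hence $\operatorname{tr}R_1(\lambda)\le C\lambda^{-1}\log^2N$, while $\operatorname{tr}R_2(\lambda)>0$. Integrating, we obtain for $1/N\le k\le1$

$$\log\frac{D(k^2)}{D(\varepsilon)}\le C\big(Nk\log N+\log^2N\,\log(1/\varepsilon)\big). \tag{6.9}$$

*The determinant at complex points.* Let $u,\lambda,\rho$ be as in Lemma 6.3, and choose $k=\min(1,\rho)$. Since $|\Phi(u)|\le C|u|^2$ for $|u|\le1/2$, we have

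$$1/N\le k\le C(|u|+1/N).$$

Put

$$Y=(k^2+A_2)R_2(\lambda)=I+(k^2-\lambda)R_2(\lambda),\qquad K=\frac{\lambda-k^2}{k^2}\,X_kY.$$

We have $|\lambda-k^2|\le C\rho^2$. By (6.8), $\|Y\|\le C\eta^{-2}k^2\rho^{-2}$; here one uses the second expression for $Y$ if $\rho\le1$ and the first if $\rho>1$. Consequently

$$\|K\|\le C\eta^{-2},\qquad\nu(K)\le C\eta^{-2}\Psi(k).$$

Since $Y^{-1}=I+(\lambda-k^2)R_2(k^2)$, we have the factorization

$$\lambda+A_1=(I+K)\,Y^{-1}(k^2+A_1).$$

It gives $D(\lambda)=D(k^2)\det(I+K)$ and, wherever $R_1(\lambda)$ exists,

$$D(\lambda)R_1(\lambda)=D(k^2)\,R_1(k^2)\,Y\operatorname{adj}(I+K).$$

The norms $\|R_1(k^2)\|$ and $\|Y\|$, and the order of the matrices, are bounded by powers of $N$. Lemma 2.1 and (6.9) therefore yield

$$\|D(\lambda)R_1(\lambda)\|\le D(\varepsilon)\exp\big(C_1N|u|\log^5N+C_1\Lambda\big), \tag{6.10}$$

where $C_1$ is a constant and $\Lambda=\log^6N+\log^2N\,\log(1/\varepsilon)$.

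*The polynomial.* For $|\tau|<1$ put

$$u(\tau)=\Big(\frac{1-\tau}{1+\tau}\Big)^{1-\eta},\qquad\lambda(\tau)=\Phi(u(\tau))-\varepsilon_0,$$

$$h(\tau)=\frac{D(\lambda(\tau))}{D(\varepsilon)}\exp\big(-C_1N\,u(\tau)\log^6N\big).$$

The only singularity of $\lambda$ is a simple pole at $0$. The function $h$ is analytic, by Lemma 6.3 and because $D(\infty)=1$. Since

$$\operatorname{Re}u\ge|u|\sin(\eta\pi/2)\ge|u|/\log N,$$

(6.10) gives $\|h(\tau)R_1(\lambda(\tau))\|\le e^{C_1\Lambda}$.

The number $\varepsilon+\varepsilon_0$ is of exact order $N^{-2}$. Hence $\Phi(u_*)=\varepsilon+\varepsilon_0$ has a solution with $c/N\le u_*\le C/N$. Let $u(\tau_*)=u_*$. As $\eta=1/\log N$,

$$1-\tau_*\ge u_*^{1/(1-\eta)}\ge c/N,\qquad h(\tau_*)\ge\exp(-C\log^6N).$$

Lemma 2.2 now provides $q_0$ of degree less than $n$ with

$$\|R_1(\varepsilon)-q_0(A_1)\|\le\exp(C\Lambda-cn/N).$$

Restricting to the block $S$ and undoing the diagonal similarity costs a constant factor. Thus (2.3) holds for some $n\le CN\Lambda$. Since $\log(1/\varepsilon)\le\log(8/\delta)+2\log N$, this is the bound (2.5). □

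### Proof of Theorem 3.1

Take $\theta=-c'v$ with a small constant $c'$, so that $\kappa:=\sum_at(a)e^{\theta\cdot a}\le1-c$. Put $\tilde P(x,y)=P(x,y)e^{\theta\cdot(y-x)}$. Since the jumps are bounded, $\|\tilde P\|\le C$. The similarity has condition number at most $e^{CN}$.

Let $B$ be the set of nonregular states, so that $|B|\le CN$. Let $P_0$ be $\tilde P$ with the columns in $B$ set to zero. Then $\|P_0\|\le\kappa$.

Put $r=(1+\kappa)/2$. For $|z|>r$ let

$$K(z)=-(z-P_0)^{-1}(\tilde P-P_0),\qquad D(z)=\det(I+K(z)).$$

We have $\|K\|\le C$. As $K$ has at most $|B|$ nonzero columns, $\nu(K)\le CN$. Since

$$D(z)(z-\tilde P)^{-1}=\operatorname{adj}(I+K)\,(z-P_0)^{-1},$$

Lemma 2.1 gives $\|D(z)(z-P)^{-1}\|\le e^{CN}$ wherever the inverse exists.

Let $\varepsilon=\delta/8$ and $z=1+\varepsilon$. By Jacobi's identity for complementary minors,

$$\frac1{D(z)}=\frac{\det(z-P_0)}{\det(z-P)}=z^{|B|}\det\big[(z-P)^{-1}\big]_{B,B}.$$

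The last matrix has norm at most $1/\varepsilon$, so $|D(1+\varepsilon)|\ge(\varepsilon/2)^{|B|}$.

Apply Lemma 2.2 with $\lambda(\tau)=r/\tau-1$, $h(\tau)=D(r/\tau)$ and $\tau_*=r/(1+\varepsilon)\le1-c$. This gives (2.3) with degree at most $CN\log(1/\delta)$. □

### Proof of Theorem 5.1

Part 1 follows from the minimal residual property, since $\|\phi_0q(P)A\|_2\le\|q(P)A\|\le\delta$.

For part 2, take $q$ satisfying (2.4) with $\delta/p^2$ in place of $\delta$. Then $\|(I-P^p)q(P)\|\le\delta/p$. Write

$$q(z)=\sum_{j=0}^{p-1}z^jq^{(j)}(z^p).$$

The matrices $P^j(I-P^p)q^{(j)}(P^p)$ have disjoint supports, so each has norm at most $\delta/p$. Choose $j$ with $q^{(j)}(1)\ge1/p$, and put $\hat q(z)=z\,q^{(j)}(z)/q^{(j)}(1)$. Multiplication by $P^{p-j}$ gives

$$\hat q(1)=1,\qquad\deg\hat q\le1+p^{-1}\deg q,\qquad\|(I-P^p)\hat q(P^p)\|\le\delta.$$

The minimal residual property now applies as before.

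For part 3, fix a state $o$ at distance at least $cN$ from the boundary, and let $H$ be the largest expected time to reach $o$. If $|f|\le1$, then $f-\pi f=Af_1$, where $f_1(x)$ is the expected sum of $f-\pi f$ along the path from $x$ before it reaches $o$. Since $|f_1|\le2H$,

$$\|\phi-\pi\|_1\le2H\|\phi A\|_1\qquad\text{whenever }\textstyle\sum\phi=1. \tag{6.11}$$

For accelerated Gauss–Seidel, $\phi A=p^{-1}\psi(I-P^p)P$. In both methods, therefore, $\|\phi A\|_1$ is at most $N+1$ times the Euclidean residual. Replacing $\delta$ by $\delta N^{-C}$ changes only the constant in (2.5), so it suffices to prove $H\le N^C$. We may assume that $N$ is large.

By (H1), a path through regular states has the same probability as it has for the walk with step law $t$. The invariance principle, which is uniform over the laws allowed by (H2), gives constants $r_0$ and $c$ with the following property.

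> If $r\ge r_0$ and $B(y,4r)$ lies in the regular part of $N\mathcal D$, then from any state in $B(y,2r)$ the chain enters $B(y,r)$ within $r^2$ steps with probability at least $c$.

Next, from any state a path of bounded length leads to a state $x$ whose distance from the boundary exceeds any prescribed constant. Indeed, by irreducibility a shortest path leaves a large fixed neighborhood of the corners in a bounded number of steps. Then (H3) leads to a regular state. From there one repeats a step of $t$ which points away from the nearest side; such a step exists because $t_0$ has mean zero and is nondegenerate. The whole path has probability at least $c$.

The distance to the boundary is concave on $N\mathcal D$. Hence, for $y$ on the segment from $x$ to $o$, the displayed property applies with $r(y)=\max(r_0,c|y-x|)$. Advancing $y$ by $r(y)$ at each stage, we arrive at $o$ after $O(\log N)$ stages. In $O(\log N)$ further stages we halve the radius until it is at most $2r_0$.

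A last path of bounded length reaches $o$. It exists because $t_0$ has mean zero, so that a combination of all the steps with positive integer coefficients vanishes, and the steps generate $\mathbb Z^2$ as a semigroup.

Thus, from every state, $o$ is reached within $CN^2\log N$ steps with probability at least $N^{-C}$. It follows that $H\le N^C$, and the proof is complete. □
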